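\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\DeclareMathOperator{\med}{med}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\DO}{\mathrm{DO}}
\newcommand{\soa}{s_{o,a}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fe}{\mathcal{F}_{\varepsilon}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf A Short Derivation of the Bias Curves\\
of the Directional Outlyingness Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The directional outlyingness of Rousseeuw, Raymaekers and Hubert uses one
scale estimator above the median and another below it. Their main
robustness result gives the exact implosion and explosion bias of these
scales. We give a short proof of this result, under the same assumptions.
Measured from its own median, the upper tail of every
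$\eps$-contaminated distribution lies in a fixed band of height $\eps$.
The scale increases with that tail, so the two edges of the band give the
two bias curves. No optimization over the contamination is needed. The
argument also applies to the upper scale at skewed models such as the
lognormal.
\end{abstract}

\section{Introduction}

The bias curves of a scale estimator tell us how small and how large it
can become when a fraction $\eps$ of the data is arbitrary. The study of
worst-case bias goes back to \citet{Huber64}. \citet{MZ89,MZ93} computed
it for M-estimators of scale, and \citet{RC94} for $k$-step M-estimators.
For skewed data, \citet{RRH} introduced the {\it directional
outlyingness} (DO), which relies on a one-step M-estimator of scale on
each side of the median. Their Propositions 1 and 2 determine both bias
curves of these scales. This is the theoretical basis for preferring the
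DO to the adjusted outlyingness of \citet{Brys}.

The difficulty is that contamination acts in three ways at once: it moves
the median, it changes the initial scale, and it enters the M-step. The
proof of \citet{RRH}, the only one we know of, starts from a contaminating
distribution that is assumed to be extremal and restricts its support by
moving mass around. For the explosion bias this leaves a family of
two-point distributions. The initial scale and the M-step are then
maximized separately over that family, and the results are combined by a
monotonicity lemma.

Here we instead bound the probability of exceeding the median by more
than $t$. This one bound accounts for all three effects, and for implosion
as well as explosion. It holds for every contamination, so we need no
existence assumption, no moving of mass, no two-point family, and neither
of the two maximizations.

The ingredients have a history. Bounding a monotone functional by its
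values at stochastically extreme, possibly improper, distributions is a
device of \citet{Huber81}, and the range of the contaminated median is in
\citet{Huber64}. \citet{BL76} required measures of dispersion to respect
the stochastic order of the deviations from the center. \citet{AK02}
found the stochastically smallest law of the distance between two
observations in their study of implosion bias. The comparison of shifted
densities in~\eqref{eq:upper} below also occurs inside the second
maximization of \citet{RRH}. What we add is the observation that this
comparison can be applied directly to the tail of an arbitrary
contaminated distribution, centered at its own median.

Section 2 states the tail bound and the bias curves, and records the
influence function for completeness. Section 3 turns to skewed models, and
Section 4 sums up.

\section{The Scales of the Directional Outlyingness}

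\subsection{Setting}

For a distribution function $G$ write $G^{-1}(p)=\min\{x:G(x)\geqslant p\}$
and $\med(G)=G^{-1}(1/2)$. Fix $c>0$, let $\Phi$ be the standard gaussian
distribution, and put
\[
 \rho_c(t)=\min\{t^2/c^2,1\},\qquad
 \alpha=\int_0^\infty\rho_c\,d\Phi,\qquad
 \kappa=\Phi^{-1}(3/4).
\]
The initial and the one-step scale above the median are
\begin{equation}\label{eq:def}
\begin{aligned}
 \soa(G)&=\frac{G^{-1}(3/4)-\med(G)}{\kappa}\,,\\
 s_a^2(G)&=\frac{\soa^2(G)}{\alpha}\int_{\med(G)}^{\infty}
   \rho_c\!\left(\frac{x-\med(G)}{\soa(G)}\right)dG(x).
\end{aligned}
\end{equation}
A point $x\geqslant\med(G)$ has outlyingness
$\DO(x;G)=(x-\med(G))/s_a(G)$. The scale $s_b$ and the DO below the median
are obtained by reflection.

As in \citet{RRH}, the model $F$ in this section is symmetric about a point
$m$, with a continuous density $f$ that decreases strictly to the right of
$m$. In particular $f>0$ everywhere. Let $\Fe$ consist of all
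$G=(1-\eps)F+\eps H$, where $H$ is an arbitrary distribution and may have
atoms. The implosion and explosion bias of a functional $S$ are
\[
 B^-(\eps,S,F)=\inf_{G\in\Fe}S(G)
 \qquad\text{and}\qquad
 B^+(\eps,S,F)=\sup_{G\in\Fe}S(G).
\]
We write $F_{\eps,d}=(1-\eps)F+\eps\Delta(d)$, with $\Delta(d)$ the point
mass at $d$.

\subsection{Bias Curves}

Let $0<\eps<1/4$. For $t\geqslant0$ define the {\it centered tail} of $G$
as
\[
 T_G(t)=1-G(\med(G)+t),
\]
and put
\[
 b=F^{-1}\!\left(\frac{1}{2(1-\eps)}\right),\qquad
 L(t)=(1-\eps)\{1-F(b+t)\}.
\]
Both bias curves come from the next lemma. The proofs are collected in the
supplementary material at the end of the paper.

\begin{lemma}\label{lem}
Let $G\in\Fe$. Then:

\noindent (i) The scales of $G$ are given by
\begin{equation}\label{eq:rep}
 \kappa\,\soa(G)=\min\{t\geqslant0:T_G(t)\leqslant\tfrac14\},\qquad
 \alpha\,s_a^2(G)=\int_0^{\soa(G)}2u\,T_G(cu)\,du .
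\end{equation}
(ii) We have $\med(G)\leqslant b$, and for all $t\geqslant0$
\begin{equation}\label{eq:band}
 L(t)\;\leqslant\;T_G(t)\;\leqslant\;L(t)+\eps .
\end{equation}
\end{lemma}

By~\eqref{eq:rep}, raising $T_G$ can only raise $\soa$, and therefore also
$s_a$. Moreover, point masses reach both edges of the
band~\eqref{eq:band}. Indeed, $(1-\eps)F(b)=1/2$, so for every
$d\geqslant b$
\begin{equation}\label{eq:point}
 \med(F_{\eps,d})=b
 \qquad\text{and}\qquad
 T_{F_{\eps,d}}(t)=L(t)+\eps\,\one\{t<d-b\}.
\end{equation}
In particular $B^+(\eps,\med,F)=b$. This leads to the two results of
\citet{RRH}.

\begin{proposition}\label{prop:imp}
Let $0<\eps<1/4$. Then $B^-(\eps,\soa,F)=\sigma_-$, where
\[
 \sigma_-=\frac1\kappa\left\{
 F^{-1}\!\left(\frac{3-4\eps}{4(1-\eps)}\right)-b\right\},
\]
and
\[
 B^-(\eps,s_a,F)^2=\frac{\sigma_-^2}{\alpha}\,(1-\eps)
 \int_b^\infty\rho_c\!\left(\frac{x-b}{\sigma_-}\right)dF(x).
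\]
Both infima are attained at $F_{\eps,b}$.
\end{proposition}

As $\eps\uparrow1/4$ we get
$B^-(\eps,s_a,F)\leqslant\sigma_-/\sqrt\alpha\to0$. Hence $s_a$ implodes
at 25\% of contamination, and not before.

\begin{proposition}\label{prop:exp}
Let $0<\eps<1/4$. Then $B^+(\eps,\soa,F)=\sigma_+$, where
\[
 \sigma_+=\frac1\kappa\left\{
 F^{-1}\!\left(\frac{3}{4(1-\eps)}\right)-b\right\},
\]
and
\[
 B^+(\eps,s_a,F)^2=\frac{\sigma_+^2}{\alpha}\left\{(1-\eps)
 \int_b^\infty\rho_c\!\left(\frac{x-b}{\sigma_+}\right)dF(x)+\eps\right\}.
\]
Both suprema are attained at every $F_{\eps,d}$ with
$d\geqslant b+\max(c,\kappa)\,\sigma_+$.
\end{proposition}

As $\eps\uparrow1/4$ we get
$B^+(\eps,s_a,F)\geqslant\sigma_+\sqrt{\eps/\alpha}\to\infty$, so explosion
also occurs at 25\%. For $c\geqslant\kappa\approx0.674$, which includes
the recommended $c=2.1$, the threshold on $d$ is the one given by
\citet{RRH}. For smaller $c$ the maximum keeps the point mass from
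lowering the third quartile. Since $F$ is symmetric, $s_b$ has the same
bias curves as $s_a$.

\subsection{Influence Function}

The remaining propositions of \citet{RRH} concern the influence function
$\IF(z,S,F)$, the right derivative of $S(F_{\eps,z})$ at $\eps=0$. They
play no role in the bias curves. As in their paper, the influence function
is found by differentiation, and~\eqref{eq:rep} merely shortens the answer.

\begin{proposition}\label{prop:if}
With $\sigma=\soa(F)$ we have
\begin{align*}
 2\alpha\,s_a(F)\,\IF(z,s_a,F)
 ={}&\sigma^2\rho_c\!\left(\frac{(z-m)_+}{\sigma}\right)-\alpha\,s_a^2(F)\\
 &+2\sigma\{1-F(m+c\sigma)\}\,\IF(z,\soa,F)\\
 &-\IF(z,\med,F)\int_0^\sigma 2u\,f(m+cu)\,du .
\end{align*}
\end{proposition}

When $\soa(F)=s_a(F)=1$, as at $F=\Phi$, this is Proposition 3 of
\citet{RRH}, where that normalization is implicit. Their Proposition 4 is
the quotient rule: for $x>m$,
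\[
 \IF(z,\DO(x),F)=-\frac{\IF(z,\med,F)+\DO(x;F)\,\IF(z,s_a,F)}{s_a(F)}\,,
\]
and the case $x<m$ follows by reflection.

\section{Application to Skewed Distributions}

The DO was designed for skewed data, so its bias at asymmetric models is
of interest too. The proof of Lemma~\ref{lem} needs the shape of $f$ for
only one inequality, which gives the following extension.

\begin{proposition}\label{prop:skew}
Let $0<\eps<1/4$, and let $F$ have any density $f$ that is positive on an
interval and zero outside it. Then Proposition~\ref{prop:imp} holds. Put
$a=F^{-1}\big(\frac{1-2\eps}{2(1-\eps)}\big)$. If
\begin{equation}\label{eq:shape}
 f(x)\geqslant f(y)\qquad\text{whenever }a\leqslant x\leqslant y
 \text{ and }y\geqslant b,
\end{equation}
then Proposition~\ref{prop:exp} holds as well.
\end{proposition}

Condition~\eqref{eq:shape} is immediate for a density that decreases on its
support, such as the exponential. It also holds for the standard lognormal
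density $f(x)=\Phi'(\log x)/x$ used in the simulations of \citet{RRH}.
There $a=1/b$, so the points in~\eqref{eq:shape} satisfy both
$|\log x|\leqslant\log y$ and $1/x\geqslant1/y$. These examples concern
$s_a$, the scale on the side of the long tail. For the explosion bias of
$s_b$ the condition would have to hold for the reflected density.

\section{Conclusion}

The upper scale of the DO is a monotone function of the centered tail, and
contamination keeps that tail between $L$ and $L+\eps$. The lower edge
gives the implosion bias and the upper edge gives the explosion bias. The
band also explains the breakdown value: its lower edge starts at
$1/2-\eps$ and its upper edge tends to $\eps$, so both cross the level
$1/4$ precisely when $\eps<1/4$.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\begin{proof}[\textbf{Proof of Lemma 1(i)}]
The first formula restates the definition of the third quartile. For the
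second, note that for $\sigma>0$ and $z\geqslant0$
\[
 \sigma^2\rho_c(z/\sigma)=\min\{z/c,\sigma\}^2
 =\int_0^\sigma2u\,\one\{z>cu\}\,du .
\]
Take $\sigma=\soa(G)$ and $z=(x-\med(G))_+$, and integrate with respect to
$dG(x)$. (Here $\sigma>0$, because part (ii) gives
$T_G(0)\geqslant1/2-\eps>1/4$.)
\end{proof}

\begin{proof}[\textbf{Proof of Lemma 1(ii)}]
Translate so that $m=0$, and write $\mu=\med(G)$. All we use about $G$ is
that it gives each interval at least $1-\eps$ times its $F$-mass.

The intervals $(-\infty,\mu)$ and $(\mu,\infty)$ have $G$-mass at most
$1/2$, and one of them has $F$-mass $F(|\mu|)$. Hence
$(1-\eps)F(|\mu|)\leqslant1/2$, that is, $|\mu|\leqslant b$.

The interval $(\mu+t,\infty)$ now gives
\[
 T_G(t)\geqslant(1-\eps)\{1-F(\mu+t)\}\geqslant L(t).
\]
For $u\geqslant0$ we have $|\mu+u|\leqslant b+u$, so
$f(\mu+u)\geqslant f(b+u)$. Removing the interval $(\mu,\mu+t]$ from
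$(\mu,\infty)$ therefore gives
\begin{equation}\label{eq:upper}
\begin{aligned}
 T_G(t)&\leqslant\frac12-(1-\eps)\int_0^tf(\mu+u)\,du\\
 &\leqslant\frac12-(1-\eps)\int_0^tf(b+u)\,du
 \;=\;1-(1-\eps)F(b+t),
\end{aligned}
\end{equation}
which equals $L(t)+\eps$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition 1}]
By~\eqref{eq:point} the centered tail of $F_{\eps,b}$ is $L$, so by
Lemma~\ref{lem} this distribution minimizes both scales. Its initial scale
is $\sigma_-$, since $L$ decreases strictly and $L(\kappa\sigma_-)=1/4$.
The stated formula is~\eqref{eq:def} at $F_{\eps,b}$, where the point mass
contributes $\eps\rho_c(0)=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition 2}]
The function $L+\eps$ decreases strictly and equals $1/4$ at
$\kappa\sigma_+$. By Lemma~\ref{lem}, every $G\in\Fe$ thus satisfies
\[
 \soa(G)\leqslant\sigma_+
 \qquad\text{and}\qquad
 \alpha\,s_a^2(G)\leqslant\int_0^{\sigma_+}2u\,\{L(cu)+\eps\}\,du .
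\]
If $d\geqslant b+\max(c,\kappa)\sigma_+$, then by~\eqref{eq:point} the
centered tail of $F_{\eps,d}$ equals $L(t)+\eps$ for all
$t<\max(c,\kappa)\sigma_+$. By~\eqref{eq:rep}, both bounds are then
attained. The stated formula is~\eqref{eq:def} at $F_{\eps,d}$, where the
point mass contributes $\eps\rho_c((d-b)/\sigma_+)=\eps$.
\end{proof}

This completes the derivation of the bias curves. The last two proofs
concern Sections 2.3 and 3.

\begin{proof}[\textbf{Proof of Proposition 3}]
Let $q=F^{-1}(p)$ with $0<p<1$. For $z\neq q$ and small $\eps$,
\[
 F_{\eps,z}^{-1}(p)=F^{-1}\!\left(\frac{p-\eps\one\{z<q\}}{1-\eps}\right),
\]
which has derivative $(p-\one\{z<q\})/f(q)$ at $\eps=0$. For $z=q$ the
quantile stays at $q$. Taking $p=1/2$ and $p=3/4$ shows that
$\mu_\eps=\med(F_{\eps,z})$ and $\sigma_\eps=\soa(F_{\eps,z})$ have right
derivatives at $0$. By~\eqref{eq:def} and the identity in the proof of
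Lemma~\ref{lem}(i),
\[
 \alpha\,s_a^2(F_{\eps,z})
 =(1-\eps)\int_0^{\sigma_\eps}2u\,\{1-F(\mu_\eps+cu)\}\,du
 +\eps\,\sigma_\eps^2\,
 \rho_c\!\left(\frac{(z-\mu_\eps)_+}{\sigma_\eps}\right).
\]
As $f$ is continuous, the integral is continuously differentiable in
$(\mu_\eps,\sigma_\eps)$. The last term is $\eps$ times a function that is
continuous at $\eps=0$. Differentiating at $\eps=0$ gives the result.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition 4}]
The two half-lines in the proof of Lemma~\ref{lem}(ii) give
$(1-\eps)F(\mu)\leqslant1/2$ and $(1-\eps)\{1-F(\mu)\}\leqslant1/2$, that
is, $a\leqslant\mu\leqslant b$. The lower bound in~\eqref{eq:band} needs
only $\mu\leqslant b$. The upper bound needs only
$f(\mu+u)\geqslant f(b+u)$, which is~\eqref{eq:shape} with $x=\mu+u$ and
$y=b+u$. The function $L$ still decreases strictly as long as it is
positive, so the proofs of Propositions~\ref{prop:imp}
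and~\ref{prop:exp} carry over.
\end{proof}

\end{document}
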